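# Learning to Retransmit with Ambiguous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controller that delivers $n$ packets over $K$ channels with unknown and arbitrary delay distributions. It may send several copies of a packet, whose delays are independent. It observes the time of the first acknowledgment, but not which copy caused it. This is the retransmission ambiguity problem, and the standard remedy, Karn's rule, discards the ambiguous measurements.

In slotted time, with at most $M$ copies and $d$ slots per packet and any known cost in $[0,1]$ that is nondecreasing in the delay, we give an algorithm with regret $\tilde O(\sqrt{K\min\{K,M\}\,n})$ against the best retransmission schedule. The dependence on $d$ is polylogarithmic. A lower bound matches this rate up to logarithmic factors, already for $d=1$, when $K\ge2$ and $n\ge K^6$.

In continuous time, with cost equal to delay plus number of copies and a known bound $\ell$ on the optimal expected cost, we obtain regret $\tilde O(\ell K\sqrt n)$ for $n\ge K^2$. In that model every policy that obeys Karn's rule has worst-case regret $\Omega(n^{2/3})$. Finally, if copies can be withdrawn individually, some slotted problems force regret $\Omega(n^{3/5})$. The main tool is a leverage inequality for causal convolutions. Our guarantees are statistical, and the algorithm need not be computationally efficient.

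**Keywords:** multi-armed bandits; retransmission ambiguity; censored feedback; heavy-tailed distributions; optimal design

## 1 INTRODUCTION

A controller that has waited too long for a task will often try again. In the bandits with interrupts (BwI) framework of Cayci, Eryilmaz and Srikant [4], trying again terminates the previous attempt, so every completion belongs to a known attempt. In their leading application, routing with acknowledgment (ACK) feedback, this can fail. A packet that has timed out may still be in the network, and when an ACK arrives, the sender cannot tell whether the first copy was slow or the second was fast.

Jain [10] showed that natural ways of guessing the answer make timeout estimates diverge or converge to wrong values. Karn and Partridge [13] proposed to discard such measurements. TCP requires their rule unless timestamps are used [15], and QUIC avoids the problem by numbering every transmission [9].

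In this paper, we ask how much the ambiguity costs a controller that must learn when and where to retransmit. There are two difficulties:

1. Clean measurements are expensive. Observing a long delay requires the controller to refrain from retransmitting. Collecting such measurements first and then committing to a schedule gives a regret bound of order $n^{2/3}$.
2. Ambiguous measurements pose a deconvolution problem. The observed hazard rate is a sum of shifted copies of the unknown hazard rates. The number of unknowns grows with the clock resolution, and a given schedule may reveal almost nothing about many of their combinations.

We show that, for the purpose of control, this deconvolution problem has effective dimension $K$ up to logarithmic factors.

### 1.1 Related Work

The BwI problem was introduced in [4], with logarithmic instance-dependent regret for finitely many interrupt times. Continuous sets of restart times were treated in [5]. Both works keep one attempt outstanding, so ambiguity does not arise. They maximize reward within a time budget, whereas we minimize the cost of a given number of packets.

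Anonymous feedback has been studied for rewards that are delayed and added together [6, 16]. There the delay is a nuisance and the benchmark is a fixed arm. Here the delay distributions determine the optimal action. Bandits that observe only the best of several simultaneous outcomes are also close to our setting [7, 17]. Their nonparametric results use the identity of the winner and have no choice of launch times. We know of no earlier regret analysis of retransmission ambiguity.

We use several established ideas: phased elimination with an optimal design [14], the Nelson–Aalen estimator [1], and the lower-bound methods of [2, 3]. Identity (4) below is standard for matrices with displacement structure [12]. Composing two filters to control a pointwise error is in the spirit of [8]. The new ingredients are Lemma 5.1 and the estimator built on it.

### 1.2 Contributions

All results assume that the delays of different copies are independent.

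- We prove a leverage inequality for causal convolutions that does not depend on the length of the impulse response (Section 5.1).
- For known, bounded and monotone costs, we obtain regret $\tilde O(\sqrt{K(K\wedge M)n})$, with a matching lower bound for $K\ge2$ and $n\ge K^6$ (Theorems 6.1 and 6.3).
- In continuous time, given a bound $\ell$ on the optimal cost and $n\ge K^2$, we obtain regret $\tilde O(\ell K\sqrt n)$. No moment or smoothness condition is needed (Theorem 6.2).
- We show that Karn's rule, and also the individual withdrawal of copies, each lose a power of $n$ in the worst case (Theorems 6.4 and 6.5).

### 1.3 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\mathrm{Id}$ for the identity matrix, and $\|v\|_A^2=v^\top Av$. An interval of indices is a set of consecutive integers. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ also hides powers of logarithms of the parameters.

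## 2 PROBLEM FORMULATION

A copy sent on channel $k\in\{1,\dots,K\}$ is acknowledged after a delay $X\in\{1,2,\dots\}\cup\{\infty\}$, where $\infty$ represents a loss. Its unknown survival function is $S_k(a)=\mathbb P(X>a)$. Let $H_k=-\log S_k$, so that $H_k(a)=0$ for $a\le0$. All delays are independent, within and across packets.

**Definition 2.1 (Schedule).** A schedule $\mu$ consists of an interrupt time $b_\mu\in\{1,\dots,d\}$ and a multiset of at most $M$ pairs $(k_i,s_i)$ with $0\le s_i<b_\mu$. Copy $i$ is sent on channel $k_i$ at time $s_i$, unless an ACK has arrived by then. The first ACK arrives at $Y=\min_i(s_i+X_i)$, and the packet is abandoned if $Y>b_\mu$.

**Definition 2.2 (Admissible Policy).** The feedback from a packet is $Y\wedge(b_\mu+1)$. An admissible policy chooses each schedule from the past feedback and its own randomness.

The cost of a packet is $c(\mu,Y\wedge(b_\mu+1))\in[0,1]$. The function $c$ is known and nondecreasing in its second argument. Put

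$$\Lambda_\mu(t)=\sum_iH_{k_i}(t-s_i),\qquad G_\mu(t)=\mathbb P(Y>t)=e^{-\Lambda_\mu(t)}.$$

The expected cost is then

$$J(\mu)=c(\mu,1)+\sum_{t=1}^{b_\mu}\big(c(\mu,t+1)-c(\mu,t)\big)G_\mu(t).\tag{1}$$

In particular, a uniform error of $\epsilon$ in $G_\mu$ changes (1) by at most $\epsilon$.

**Definition 2.3 (Regret).** Let $J^*=\inf_\mu J(\mu)$, and call $J(\mu)-J^*$ the gap of $\mu$. A policy that chooses $\mu_1,\dots,\mu_n$ has regret
$$\mathrm{Reg}(n)=\mathbb E\sum_{i=1}^n\big(J(\mu_i)-J^*\big).$$

We also study a model with no slots, deadline or limit on copies.

**Definition 2.4 (Continuous-Time Model).** Delays take values in $(0,\infty]$. A schedule is a sequence $(k_i,s_i)$ with $0\le s_1\le s_2\le\cdots$ and finitely many copies in each bounded time interval. The feedback is $Y$, and the cost is $Y+|\{i:s_i<Y\}|$. Expected cost and regret are defined accordingly.

**Definition 2.5 (Karn's Rule).** On a single channel, a policy obeys Karn's rule if it uses the value of $Y$ only when all copies sent for that packet left at the same time. It may always use the number of copies sent.

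## 3 NOTABLE EXAMPLES

**(1) Interrupts.** A single copy at time zero is a decision $(k,b)$ of [4], with the same censored observation of the completion time.

**(2) Retransmission timers.** Periodic schedules are fixed timeouts, and geometrically spaced schedules are exponential backoff. To compete with such a subclass, assign cost one to all other schedules.

**(3) Reminders in marketing.** A firm contacts a customer at several times through several media, and each contact may trigger a purchase after a random delay. The firm sees the purchase but not its cause. A schedule is a contact plan.

## 4 SCHEDULES WITH KNOWN STATISTICS

We first show that finite slotted schedules are nearly optimal in continuous time, however heavy the tails are.

Suppose that $J^*\le\ell$, where $\ell\ge1$. A *volley* consists of $\lceil8\ell\rceil$ simultaneous copies on one channel, followed by a wait of $8\ell$. For $P\ge1$, define the *penalized problem* as follows. Slots have length $1/n$, delays are rounded up to whole slots, and
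$$M=\lceil P(1+\log n)\rceil,\qquad d=M(n+1).$$
The cost is the elapsed time plus the number of copies sent, plus $P$ if the packet is abandoned. It is nondecreasing in $Y$ and at most $4M$.

**Proposition 4.1 (Finite Approximation).**

*(a) On some channel, a volley succeeds with probability at least $3/4$.*

*(b) The optimal expected cost of the penalized problem is at most $J^*+(2\ell+M+1)/n$.*

The proof is in Appendix A.

## 5 ALGORITHM DESIGN

We now work in the slotted model. The algorithm keeps a set of candidate schedules and estimates all their survival curves while playing only candidates, after a short calibration. Section 5.1 finds a distribution over the candidates that is informative about all of them. Section 5.2 builds the estimator, and Section 5.3 states the algorithm.

Throughout, set
$$Q=3KMdn,\qquad L=\log Q,\qquad\lambda=Q^{-10},\qquad R=\lceil\tfrac12\log(n/K)\rceil.$$
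We assume $n>K$, since otherwise the claimed regret bound is trivial.

### 5.1 Information Structure

Index $\mathbb R^{Kd}$ by pairs $(k,a)$ of a channel and an age $1\le a\le d$. For $t\le d$, let $x_{\mu,t}(k,a)$ be the number of copies in $\mu$ planned on channel $k$ at time $t-a$. Define the shift $Z$ by $(Zv)(k,a)=v(k,a+1)$ for $a<d$, and $(Zv)(k,d)=0$. Then

$$Zx_{\mu,t}=x_{\mu,t-1},\qquad x_{\mu,t}=0\ \text{ for }t\le0.\tag{2}$$

Moreover, $Z^d=0$, and $\mathrm{Id}-ZZ^\top$ is an orthogonal projection of rank $K$.

Thus a packet that is observed with feature vector $v$ has also been observed with $Zv,Z^2v,\dots$. The next lemma quantifies the benefit.

**Lemma 5.1 (Leverage of Causal Convolutions).** *Let $v_1,\dots,v_m\in\mathbb R^{Kd}$, and let*
$$A=\mathrm{Id}+\sum_{i=1}^m\sum_{j\ge0}(Z^jv_i)(Z^jv_i)^\top,\qquad\kappa\ge\|A\|.$$
*For every integer $w\ge1$,*
$$\sum_{i=1}^m\max_{|I|\le w}\Big\|\sum_{j\in I}Z^jv_i\Big\|_{A^{-1}}^2\le18\,wK\log(e\kappa),$$
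*where $I$ ranges over intervals of nonnegative integers.*

The usual trace bound on leverages gives only $wKd$.

*Proof.* Put $\rho=1-1/(2w)$ and $E=(\mathrm{Id}-\rho Z)^{-1}$. For $1\le q\le w$,
$$\sum_{j<q}Z^j=\Big(\mathrm{Id}+(1-\rho)\sum_{0<j<q}Z^j-\rho Z^q\Big)E.$$
The coefficients in parentheses have absolute sum at most $3$. Choose $u_i\in\{Z^jv_i:j\ge0\}$ to maximize $\|Eu_i\|_{A^{-1}}$. The sum in the lemma is then at most $9\sum_i\|Eu_i\|_{A^{-1}}^2$.

Define $A_0$ like $A$, with $u_i$ in place of $v_i$. Then $\mathrm{Id}\preceq A_0\preceq A$. Since $1-\rho^2\ge1/(2w)$, it suffices to prove
$$(1-\rho^2)\sum_i\|Eu_i\|_{A_0^{-1}}^2\le K\log(e\kappa).\tag{3}$$

Let $F=(Z-\rho\,\mathrm{Id})E$. It is invertible because $Z$ is nilpotent and $\rho>0$. Expanding the products shows that, for every matrix $N$,
$$N-FNF^\top=(1-\rho^2)\,E\,(N-ZNZ^\top)\,E^\top.\tag{4}$$

First take $N=\mathrm{Id}$. The right side is positive semidefinite of rank $K$. Hence the singular values $\sigma_1\le\dots\le\sigma_{Kd}$ of $F$ satisfy $\sigma_j=1$ for $j>K$.

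Next take $N=A_0$, for which
$$A_0-ZA_0Z^\top=\mathrm{Id}-ZZ^\top+\sum_iu_iu_i^\top\succeq\sum_iu_iu_i^\top.$$
Let $\tau_1\le\dots\le\tau_{Kd}$ be the singular values of $A_0^{-1/2}FA_0^{1/2}$. Multiplying (4) on both sides by $A_0^{-1/2}$ and taking traces bounds the left side of (3) by $\sum_j(1-\tau_j^2)$.

The condition number of $A_0$ is at most $\kappa$, so $\tau_j\le\sqrt\kappa\,\sigma_j$. Similar matrices have the same determinant, so
$$\prod_{j>K}\tau_j=\prod_{j\le K}\frac{\sigma_j}{\tau_j}\ge\kappa^{-K/2}.$$
Use $1-\tau_j^2\le1$ for $j\le K$, and $1-\tau_j^2\le-2\log\tau_j$ for $j>K$. This gives $\sum_j(1-\tau_j^2)\le K+K\log\kappa$, which proves (3). ∎

Let $\mathcal A$ be a nonempty set of schedules with horizons $T_\mu\in\{0,\dots,b_\mu\}$. For a distribution $\pi$ on $\mathcal A$, define
$$x_{\mu,I}=\sum_{t\in I}x_{\mu,t},\qquad\Sigma_\mu=\sum_{t=1}^{T_\mu}x_{\mu,t}x_{\mu,t}^\top,\qquad A(\pi)=\lambda\,\mathrm{Id}+\sum_\mu\pi_\mu\Sigma_\mu.$$
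Let $W$ be the smallest power of two that is at least $d$, and let $\mathcal W=\{1,2,4,\dots,W\}$.

**Corollary 5.2 (Design).** *There is $D=O(KL^2)$ such that, for any $\mathcal A$ and any horizons, some distribution $\pi$ satisfies*
$$\|x_{\mu,I}\|^2_{A(\pi)^{-1}}\le D|I|\tag{5}$$
*for all $\mu\in\mathcal A$ and all intervals $I\subseteq\{1,\dots,T_\mu\}$.*

*Proof.* Let $f_\mu(\pi)=\max_I\|x_{\mu,I}\|_{A(\pi)^{-1}}^2/|I|$, with $f_\mu=0$ if $T_\mu=0$. By (2), Lemma 5.1 applies to $A(\pi)/\lambda$, with
$$v_\mu=\sqrt{\pi_\mu/\lambda}\;x_{\mu,T_\mu},\qquad\kappa=1+dM^2/\lambda.$$
Every nonempty $I$ satisfies $w/2<|I|\le w$ for some $w\in\mathcal W$. Therefore, for every $\pi$,
$$\sum_\mu\pi_\mu f_\mu(\pi)\le36K|\mathcal W|\log(e\kappa)=:D.$$
Each $f_\mu$ is continuous and convex. By the minimax theorem,
$$\min_\pi\max_\mu f_\mu(\pi)=\max_{\pi'}\min_\pi\sum_\mu\pi'_\mu f_\mu(\pi)\le D.\qquad∎$$

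We will estimate increments over windows of each dyadic length, and then combine them. Let $B_w=\sum_{j<w}Z^j$. Put $\gamma_w=1/2$ for $w<W$, and $\gamma_W=1$.

**Lemma 5.3 (Decomposition).**
$$\sum_{j\ge0}Z^j=\sum_{w\in\mathcal W}\frac{\gamma_w}{w}B_w^2.$$

*Proof.* The left side is $B_W=(\mathrm{Id}-Z)^{-1}$. Since $B_{2w}=(\mathrm{Id}+Z^w)B_w$ and $(\mathrm{Id}-Z^w)B_W=B_w$,
$$\Big(\frac{B_w}{w}-\frac{B_{2w}}{2w}\Big)B_W=\frac{B_w^2}{2w}.$$
Sum over $w\in\mathcal W\setminus\{W\}$ and use $B_1=\mathrm{Id}$. ∎

### 5.2 Concentration Inequalities

**Calibration.** We first need to know each $G_\mu(t)$ within a constant factor, unless it is negligible.

For each channel $k$ and each power of two $j\le M$, use $j$ copies $(k,0)$ and interrupt time $d$ on $\lceil C_0e^RL\rceil$ packets. Here $C_0$ is a large absolute constant. Let $\hat S_{k,j}$ be the empirical survival function, and write $[z]=z\wedge(R+1)$. Choose any nondecreasing functions $\tilde H_k$ with values in $[0,\infty]$ such that
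$$\big|[j\tilde H_k(a)]-[-\log\hat S_{k,j}(a)]\big|\le\tfrac18\quad\text{for all }j\text{ and }1\le a\le d.$$
If there are none, take $\tilde H_k=0$. Set $\tilde H_k(a)=0$ for $a\le 0$, and define $\tilde\Lambda_\mu$ from $\tilde H$ as $\Lambda_\mu$ is defined from $H$. Calibration uses $O(L^2\sqrt{Kn})$ packets.

**Lemma 5.4 (Calibration).** *With probability at least $1-1/n$, for all $\mu$ and $t\le d$,*
$$\Lambda_\mu(t)\wedge\tilde\Lambda_\mu(t)\le R\quad\Longrightarrow\quad|\Lambda_\mu(t)-\tilde\Lambda_\mu(t)|\le1.\tag{6}$$

*Proof.* By Bernstein's inequality and a union bound, with the stated probability,
$$|\hat S_{k,j}(a)-S_k(a)^j|\le\tfrac1{10}\big(S_k(a)^j\vee e^{-R-1}\big)\quad\text{for all }k,j,a.$$
The true functions are then feasible, and $|[j\tilde H_k(a)]-[jH_k(a)]|\le1/4$.

Suppose that $H_k(a)\le R$. Take the largest power of two $j\le M$ with $jH_k(a)\le R$. Either $2j>M$ or $2jH_k(a)>R$, so
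$$|\tilde H_k(a)-H_k(a)|\le\frac1{4j}\le\frac1{2M}+\frac{H_k(a)}{2R}.$$
Summing over the copies of $\mu$ proves (6) when $\Lambda_\mu(t)\le R$. The other case is symmetric. ∎

**Definition 5.5 (Estimator).** Given a set $\mathcal A$, a level $r\in\{1,\dots,R\}$ and an integer $m$, the procedure $\mathtt{Estimate}(\mathcal A,r,m)$ is as follows.

1. Let $T_\mu$ be the largest $t\le b_\mu$ with $\tilde\Lambda_\mu(t)\le r$. Choose $\pi$ satisfying (5), and put $A=A(\pi)$.
2. For $i=1,\dots,m$, draw $\mu_i\sim\pi$ independently and use it on $g=\lceil10e^{r+1}L\rceil$ packets. Let $N_i(t)$ be the number of these packets with $Y>t$, and set
$$\Gamma_i(t)=\sum_{j=N_i(t)+1}^{g}\frac1j.$$
3. For each $w\in\mathcal W$, compute
$$\zeta_{i,w}=\sum_{t=1}^{T_{\mu_i}}\big(\Gamma_i(t)-\Gamma_i(t-w)\big)x_{\mu_i,t},\qquad\hat\theta_w=A^{-1}\,\frac1m\sum_{i=1}^m\zeta_{i,w}.$$
4. For $\nu\in\mathcal A$ and $t\le T_\nu$, return
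$$\hat\Lambda_\nu(t)=\sum_{w\in\mathcal W}\frac{\gamma_w}{w}\langle B_wx_{\nu,t},\hat\theta_w\rangle,$$
clipped to $[0,r+1]$.

**Proposition 5.6 (Uniform Concentration).** *Suppose that (6) holds and $m\le n$. Let $V=C_1K(K\wedge M)L^9$, where $C_1$ is a large absolute constant. With probability at least $1-Q^{-3}$,*
$$|\hat\Lambda_\nu(t)-\Lambda_\nu(t)|\le\sqrt{V/m}\quad\text{for all }\nu\in\mathcal A,\ t\le T_\nu.$$

*Proof.* By (6), $\Lambda_\mu(t)\le r+1$ for $t\le T_\mu$. Clipping therefore cannot increase the error.

*Step 1. Linear representation.* Let $h(k,a)=H_k(a)-H_k(a-1)$ if $H_k(a)\le r+1$, and $h(k,a)=0$ otherwise. For $t\le T_\mu$, the vector $x_{\mu,t}$ is supported on coordinates of the first kind. Hence $\theta_w=B_w^\top h$ satisfies
$$\langle x_{\mu,t},\theta_w\rangle=\Lambda_\mu(t)-\Lambda_\mu(t-w),\qquad\|\theta_w\|_2\le\sqrt{Kd}\,(r+1).$$
Lemma 5.3 and (5) give
$$\Lambda_\nu(t)=\sum_w\frac{\gamma_w}{w}\langle B_wx_{\nu,t},\theta_w\rangle,\qquad\|B_wx_{\nu,t}\|_{A^{-1}}\le\sqrt{wD}.\tag{7}$$

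*Step 2. Bias.* Given $\mu_i$, the count $N_i(t)$ is binomial with parameters $g$ and $G=G_{\mu_i}(t)$. Thus
$$\mathbb E[\Gamma_i(t)\mid\mu_i]=\int_0^1\frac{(1-G+Gz)^g-z^g}{1-z}\,dz=\sum_{j=1}^g\frac{(1-G)^j}{j}.$$
This is a partial sum of the series for $-\log G$. For $t\le T_{\mu_i}$ we have $gG\ge10L$, so the remainder lies in $[0,Q^{-10}]$. Consequently,
$$A(\mathbb E\hat\theta_w-\theta_w)=-\lambda\theta_w+\sum_\mu\pi_\mu\sum_{t=1}^{T_\mu}\beta_{\mu,t}\,x_{\mu,t},\qquad|\beta_{\mu,t}|\le Q^{-10}.$$
By Cauchy–Schwarz,
$$\|\mathbb E\hat\theta_w-\theta_w\|_A\le\sqrt\lambda\,\|\theta_w\|_2+\sqrt d\,Q^{-10}=O(Q^{-4}).$$
By (7), the total bias before clipping is $O(1/n)$.

*Step 3. A bound in terms of $K$.* The function $\Gamma_i$ is nondecreasing, with values between $0$ and $\bar\Gamma=1+\log g=O(L)$. Exchanging the order of summation gives
$$\zeta_{i,w}=\sum_{u=1}^{T_{\mu_i}}\big(\Gamma_i(u)-\Gamma_i(u-1)\big)\,x_{\mu_i,I_u},\qquad I_u=\{u,\dots,(u+w-1)\wedge T_{\mu_i}\}.$$
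So (5) also controls the noise:
$$\|\zeta_{i,w}\|_{A^{-1}}\le\bar\Gamma\sqrt{wD}.\tag{8}$$

The average of $m$ i.i.d. vectors of Euclidean norm at most $a$ is within $a(1+\sqrt{2\log(1/\delta)})/\sqrt m$ of its mean, with probability at least $1-\delta$. This follows from its second moment and McDiarmid's inequality. Hence, with the required probability,
$$\|\hat\theta_w-\mathbb E\hat\theta_w\|_A=O\big(\bar\Gamma\sqrt{wDL/m}\big)\quad\text{for all }w\in\mathcal W.$$
In (7), the two factors $\sqrt w$ cancel the factor $1/w$. Simultaneously for all $\nu$ and $t$, the error is therefore
$$O\big(|\mathcal W|D\bar\Gamma\sqrt{L/m}\big)=O\big(KL^{9/2}/\sqrt m\big).$$
This proves the proposition when $K\le M$.

*Step 4. A bound in terms of $M$.* Fix $\nu,t,w$. Let $z=A^{-1}B_wx_{\nu,t}/w$ and $U_i=\langle z,\zeta_{i,w}\rangle$. By (7) and (8), $\|z\|_A^2\le D/w$ and $|U_i|\le D\bar\Gamma$. Also $\sum_u(\Gamma_i(u)-\Gamma_i(u-w))^2\le w\bar\Gamma^2$, so Cauchy–Schwarz gives
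$$\mathbb EU_i^2\le w\bar\Gamma^2\,\mathbb E[z^\top\Sigma_{\mu_i}z]\le D\bar\Gamma^2.$$
There are $e^{O(ML)}$ triples $(\nu,t,w)$. If $m\ge DML$, Bernstein's inequality and a union bound give a uniform error of
$$O\big(|\mathcal W|\bar\Gamma\sqrt{DML/m}\big)=O\big(\sqrt{KML^7/m}\big).$$
If $m<DML$, the same bound holds because the clipped error is at most $r+1=O(L)$. ∎

### 5.3 The `Elim-ACK` Algorithm

> **Algorithm 1: `Elim-ACK`.** Calibrate, and let $\mathcal A$ be the set of all schedules. For $p=1,2,\dots$, until $n$ packets have been used:
>
> 1. For $r=1,\dots,R$, obtain $\hat\Lambda^{(r)}$ from $\mathtt{Estimate}(\mathcal A,r,\lceil e^{4-2r}4^pV\rceil)$.
> 2. For $\nu\in\mathcal A$ and $t\le b_\nu$, let $r$ be the smallest level with $\tilde\Lambda_\nu(t)\le r$. Set $\hat G_\nu(t)=\exp\big(-(\hat\Lambda_\nu^{(r)}(t)\vee(r-2))\big)$. If no such level exists, set $\hat G_\nu(t)=0$.
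> 3. Compute $\hat J$ by substituting $\hat G$ in (1).
> 4. Let $\epsilon_p=2^{-p}+e^{1-R}$. Remove every $\nu$ with $\hat J(\nu)>\min_{\mathcal A}\hat J+2\epsilon_p$.

## 6 PERFORMANCE ANALYSIS

### 6.1 Regret Upper Bounds

**Theorem 6.1 (Slotted Time).** *In the model of Definitions 2.1–2.3, for all delay distributions, `Elim-ACK` satisfies*
$$\mathrm{Reg}(n)=O\Big(\sqrt{K(K\wedge M)\,n}\;\log^5(3KMdn)\Big).$$

*Proof.* At most $n$ calls to `Estimate` begin, and a completed call has $m\le n$. Except with probability $O(1/n)$, both (6) and the conclusion of Proposition 5.6 for every completed call hold. The exceptional event contributes $O(1)$ to the regret, and we work outside it.

*Step 1. Accuracy.* If $(\nu,t)$ is assigned level $r$, then $\Lambda_\nu(t)\ge r-2$ by (6). Hence
$$|\hat G_\nu(t)-G_\nu(t)|\le e^{2-r}\,|\hat\Lambda_\nu^{(r)}(t)-\Lambda_\nu(t)|\le2^{-p}.$$
If it has no level, then $\Lambda_\nu(t)>R-1$, and the error is at most $e^{1-R}$. Thus $|\hat J-J|\le\epsilon_p$ on $\mathcal A$. An optimal schedule is never removed, and every schedule used in phase $p$ has gap at most $4\epsilon_{p-1}$.

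*Step 2. Summation.* Phase $p$ uses $O(L(4^pV+e^R))$ packets. Separate the phases according to whether $2^{-p}$ exceeds a number $\eta>0$. The regret after calibration is then
$$O\big(ne^{-R}+n\eta+LV/\eta+Le^R\big).$$
Take $\eta=\sqrt{LV/n}$, use $\sqrt{n/K}\le e^R\le e\sqrt{n/K}$, and add the $O(L^2\sqrt{Kn})$ calibration packets. ∎

**Theorem 6.2 (Continuous Time).** *Let $\ell\ge1$ and $n\ge K^2$ be given. In the model of Definition 2.4, there is a policy such that, for all delay distributions with $J^*\le\ell$,*
$$\mathrm{Reg}(n)=O\big(\ell K\sqrt n\,\log^6(2K\ell n)\big).$$

*Proof.* A volley costs at most $17\ell$. By Proposition 4.1(a), cycling volleys through the channels delivers a packet at expected cost at most $23K\ell$.

For each channel, start this cycle on that channel for $O(\log(2Kn))$ packets. Select the channel whose first volleys succeeded most often. By Hoeffding's inequality, its success probability is at least $1/2$, except with probability $1/(Kn)$. These tests cost $O(K^2\ell\log(2Kn))$, which is within the claimed bound.

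Define a fallback that tries $K$ volleys on the selected channel and then cycles. Its expected cost is always at most $40K\ell$. After a successful selection, it is at most $34\ell+2^{-K}23K\ell\le46\ell$.

Now run `Elim-ACK` on the penalized problem with $P=46\ell$, dividing costs by $4M$. Whenever it would abandon a packet, run the fallback. Outstanding copies can only reduce the cost of the fallback. After a successful selection, the true expected cost is therefore at most the penalized one. Theorem 6.1 and Proposition 4.1(b) give the result, since $M=O(\ell\log(en))$. A failed selection contributes $O(M)$. ∎

### 6.2 Regret Lower Bounds

The following results are proved in Appendix B.

**Theorem 6.3 (Admissible Policies).** *Let $K\ge2$, $M\ge1$, $d=1$ and $n\ge K^6$. There is a cost function for which every admissible policy has regret $\Omega(\sqrt{K(K\wedge M)n})$ on some instance.*

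**Theorem 6.4 (Karn's Rule).** *Consider the continuous-time model with one channel and $J^*\le10$.*

*(a) Every policy that obeys Karn's rule has worst-case regret $\Omega(n^{2/3})$.*

*(b) Every policy has worst-case regret $\Omega(\sqrt n)$, even if it observes the delay of each copy sent.*

For the last result, extend Definition 2.1 by giving each copy a lifetime. Its ACK counts only if its delay is at most this lifetime. The feedback remains anonymous.

**Theorem 6.5 (Individual Interrupts).** *In this extended model, let $K=M=3$, $n\ge2$ and $d=\lceil n^{1/5}\rceil$. There is a cost function for which every policy has regret $\Omega(n^{3/5})$ on some instance.*

### 6.3 Discussion

On one channel with $J^*\le10$, Theorems 6.2 and 6.4 compare three responses to ambiguity. Using the ambiguous measurements achieves regret $\tilde O(\sqrt n)$. Labeling the copies improves the worst-case regret by at most logarithmic factors. Discarding the ambiguous measurements loses a factor of at least $n^{1/6}$, up to logarithms.

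Theorem 6.5 shows why relation (2) matters. Interrupting the whole packet preserves it, while withdrawing one copy as others continue does not.

## 7 CONCLUSIONS

We showed that a controller can compete with the best retransmission schedule at a square-root rate without knowing which copy was acknowledged. The reason is that causal convolution limits the total leverage of the observations, with only logarithmic dependence on the clock resolution.

The results rely on independent delays, so they do not model congestion caused by the retransmissions themselves. The algorithm also enumerates schedules. Dependent delays and efficient implementation remain open.

## A PROOF OF PROPOSITION 4.1

Take a continuous-time schedule with expected cost $J\le2\ell$. Its cost is $C=\phi(Y)$, where $\phi(t)=t+|\{i:s_i<t\}|$ is strictly increasing and left-continuous.

For $x\ge0$, let $b=\max\{t:\phi(t)\le x\}$. *Truncation at $x$* keeps the copies with $s_i<b$ and interrupts at $b$. Both $b$ and the number of retained copies are at most $x$, and $\{Y>b\}=\{C>x\}$.

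**(a)** Take $x=8\ell$. By Markov's inequality,
$$\min_kS_k(8\ell)^{\lceil8\ell\rceil}\le\mathbb P(Y>b)\le\tfrac14.$$

**(b)** Let $f(x)=\mathbb E(C-x)_+$. With penalty $P$, truncation at $x$ has expected cost at most
$$J-f(x)+P\,\mathbb P(C>x).$$
Put $x_0=P(1+\log n)$. If $f(x)\ge P\,\mathbb P(C>x)$ for some $x\le x_0$, truncate there. Otherwise $f'\le-f/P$ almost everywhere on $[0,x_0]$, and so
$$P\,\mathbb P(C>x_0)\le f(x_0-P)\le J/n.$$
In either case, some truncation with $x\le M$ costs at most $J+2\ell/n$.

Move its $i$th copy to slot $\lceil ns_i\rceil+i-1$, and its interrupt to slot $\lceil nb\rceil+M\le d$. The ACK of copy $i$ now arrives by slot $\lceil n(s_i+X_i)\rceil+i$.

If $s_i+X_i\le s_j$, then $j>i$, so this ACK still prevents copy $j$ from being sent. Likewise, an ACK that arrived by the interrupt still does. The elapsed time grows by at most $(M+1)/n$. Letting $J\downarrow J^*$ completes the proof. ∎

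## B PROOFS OF THE LOWER BOUNDS

We use the chain rule for KL divergence and two further facts. First, if $N\in[0,n]$, Pinsker's inequality gives
$$\mathbb E'N\le\mathbb EN+n\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}.\tag{9}$$
Second, for $h>0$ and $x\ge-1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(e^{-h})\,\|\,\mathrm{Ber}(e^{-h(1+x)})\big)\le(1-e^{-h})\big(x-\log(1+x)\big)\le(1\wedge h)\,x^2.\tag{10}$$
The middle term is the divergence between exponential variables of rates $h$ and $h(1+x)$, censored at time one. The first inequality is therefore data processing.

### B.1 Proof of Theorem 6.3

Form $q=M\wedge\lfloor K/2\rfloor$ disjoint groups of $u=\lfloor K/q\rfloor\ge2$ channels. Call a schedule *regular* if it consists of one copy in each group. Regular schedules have cost $\mathbb I\{Y>1\}$, and all others have cost one.

Let $\Delta=\frac q4\sqrt{u/n}\le1$. An instance marks at most one channel in each group. Marked channels have $H_k(1)=(1+\Delta)/q$, and all others have $H_k(1)=1/q$. Irregular schedules have gap at least $1/2$.

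We may assume that the regret is at most $q\sqrt{un}$ on every such instance. The expected number of irregular packets is then at most $2q\sqrt{un}\le n/(uq^2)$, because $n\ge K^6$.

Fix a group and the marks in the other groups. Let $N_k$ count the regular packets that use channel $k$ of this group. Compare the instance in which the group is unmarked with the one in which $k$ is marked. By (10), a packet contributes divergence at most $\Delta^2/q^2$ if it is counted by $N_k$, at most $\Delta^2$ if it is irregular, and zero otherwise.

Averaged over $k$, the total divergence is at most $2n\Delta^2/(uq^2)=1/8$. By (9), the average of $\mathbb E_kN_k$ is at most $n/u+n/4\le3n/4$.

Now mark a uniformly random channel in every group. Each missed mark adds at least $e^{-2}\Delta/q$ to the gap, where an irregular packet counts as missing all marks. The average regret is therefore at least
$$e^{-2}\Delta n/4=\Omega(q\sqrt{un})=\Omega\big(\sqrt{K(K\wedge M)n}\big).\qquad∎$$

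### B.2 Proof of Theorem 6.4

Let $q=1/8$ and $\sigma=1824/239\approx7.63$. The delay equals $\sigma$, $2\sigma$ or $3\sigma$, with probabilities $1-q$, $q(1-\theta)$ and $q\theta$. We use $\theta=\frac12\pm\Delta$ for small $\Delta$.

Postponing a whole schedule adds cost and no information, so assume that $s_1=0$. Then $Y\le3\sigma$. The *type* $(m_0,m_1,m_2)$ of a schedule counts its copies in $[0,\sigma)$, $[\sigma,2\sigma)$ and $[2\sigma,3\sigma)$.

Rounding all launch times down to multiples of $\sigma$ also rounds $Y$ down, and it does not increase the number of copies sent. The least expected cost of a type is therefore
$$f_\theta(m_0,m_1,m_2)=\sigma+m_0+q^{m_0}(\sigma+m_1)+(q\theta)^{m_0}q^{m_1}(\sigma+m_2).$$
In particular,
$$f_\theta(1,1,0)-f_\theta(2,1,0)=-1+\tfrac7{64}(\sigma+1)+\sigma\Big(\frac\theta{64}-\frac{\theta^2}{512}\Big).$$
This vanishes at $\theta=1/2$ and has positive derivative there. The common value is less than $\sigma+2.2<10$.

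For $\theta$ near $1/2$, every other type has gap bounded below by a positive absolute constant. Indeed, $m_0\ge3$ costs at least $\sigma+3$. For $m_0\in\{1,2\}$, the cost strictly increases in $m_2$. When $m_2=0$, its increment in $m_1$ is
$$q^{m_0}\big(1-(1-q)\sigma\theta^{m_0}q^{m_1}\big).$$
This is negative for $m_1=0$ and positive for $m_1\ge1$, and it is bounded away from zero in both cases.

Consequently, type $(2,1,0)$ has gap $\Omega(\Delta)$ under $\theta=\frac12-\Delta$, and every other type has gap $\Omega(\Delta)$ under $\theta=\frac12+\Delta$. By (9), the laws of the policy's observations satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\tfrac12\quad\Longrightarrow\quad\mathrm{Reg}_++\mathrm{Reg}_-=\Omega(n\Delta).\tag{11}$$

One delay carries divergence $O(\Delta^2)$. Whether a copy is sent depends only on earlier copies, and each copy costs one. A packet with schedule $\mu$ thus contributes divergence $O(\Delta^2J(\mu))$, even if all its delays are revealed.

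**(a)** For the types $(1,1,0)$ and $(2,1,0)$, the feedback permitted by Karn's rule is determined by the ACKs before time $2\sigma$. Its law does not depend on $\theta$. For every other type, $J(\mu)$ is at most a constant times the gap. Hence the total divergence is $O(\Delta^2\mathrm{Reg}_+)$. Let $\Delta$ be a small constant times $n^{-1/3}$. Either $\mathrm{Reg}_+\ge n^{2/3}$, or (11) applies.

**(b)** The total divergence is $O(\Delta^2(n+\mathrm{Reg}_+))$. Let $\Delta$ be a small constant times $n^{-1/2}$. Either $\mathrm{Reg}_+\ge\sqrt n$, or (11) applies. ∎

### B.3 Proof of Theorem 6.5

Write $h_k(a)=H_k(a)-H_k(a-1)$, and let $\Delta=1/(8d^2)$. In the null instance, $h_1\equiv h_2\equiv1/d$ and $h_3\equiv1$. Instance $a^*\in\{1,\dots,d\}$ adds $\Delta$ to $h_1(a^*)$ and subtracts $\Delta$ from $h_2(a^*)$.

For $1\le a\le d$, schedule $\mu_a$ sends copies on channels 1 and 2 at time zero, and on channel 3 at time $a-1$. The copy on channel 2 has lifetime $a-1$, and the packet is interrupted at time $a$. Let $g_a=\exp(-1-(2a-1)/d)$. Give $\mu_a$ the cost
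$$e^{-3}g_a^{-1}\,\mathbb I\{Y>a\}\in[0,1],$$
and give every other schedule cost one.

Under $\mu_a$, the hazard increment is $2/d$ in each slot before $a$, on every instance. In slot $a$, it is $1+1/d+\Delta\mathbb I\{a=a^*\}$. Hence
$$J(\mu_a)=e^{-3-\Delta\mathbb I\{a=a^*\}}.$$
By (10), the divergence per packet between the null instance and instance $a^*$ is at most $\Delta^2$ for $\mu_{a^*}$, and zero for the other $\mu_a$. For any remaining schedule, revealing all of its at most three delays bounds the divergence by $3d\Delta^2$.

If the regret on the null instance exceeds $d^3\ge n^{3/5}$, we are done. Otherwise the remaining schedules are used at most $2d^3$ times in expectation on that instance. The total divergence, averaged over $a^*$, is then at most
$$\Delta^2n/d+6d^4\Delta^2\le7/64.$$
By (9), the optimal schedule is used on at most $n/d+n/4\le3n/4$ packets on average. Every other schedule has gap $\Omega(\Delta)$. The average regret is thus $\Omega(n\Delta)=\Omega(n^{3/5})$. ∎
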